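\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}
\begin{document}

\title{The Faulty GPS Problem on General Networks: Memoryless Trust Is Optimal up to a Constant Factor in the Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A searcher without a map seeks the home node of a network with arbitrary arc lengths and maximum degree $\Delta\geq3$. At each branch node he sees the lengths of the incident arcs and a permanent pointer. Independently at each node, the pointer is correct with probability $p$, $1/\Delta\leq p<1$, and otherwise shows a random wrong arc. We study the least ratio $\rho$ of expected travel time to distance that a strategy can guarantee on all such networks. Let $m=2\sqrt{(\Delta-1)p(1-p)}+(\Delta-2)(1-p)$, and let $F(z)=(1+z)/(1-z)$, with $F(z)=\infty$ for $z\geq1$. We prove that
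\[
F(m/11)\leq\rho\leq F(m).
\]
The upper bound is the exact value for memoryless strategies. The lower bound allows unlimited memory and uses only planar networks. So the critical error rate $1-p$ has order $1/\Delta$ with or without memory, although on trees memory is known to raise it to order $1/\sqrt{\Delta}$. When $1-p\geq2/(\Delta-2)$, every strategy needs time $L^{1+\alpha}$, $\alpha>0$, with probability close to one, to cover a large distance $L$ in some network whose arcs have length at least one.
\end{abstract}

\section{Introduction}

In the Faulty GPS Problem of Alpern (2021), each branch node of a network $Q$ carries a pointer which is meant to show the way to a home node $H$. It does so with probability $p$, the \textit{reliability}, and a wrong pointer stays wrong for the whole journey. Alpern's searcher follows the pointer with a \textit{trust} probability $q$. Alpern found the best trust on stars, at bridges and on trees, and solved some small networks with cycles. He stressed that the problem does not reduce to unit arc lengths, so that a general theory has to handle both lengths and cycles. He also left aside the alert driver who remembers where she has been.

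This leaves two questions. How fast can one travel on a general network? How much is lost by using a trust probability instead of a more elaborate strategy? We answer both in the worst case, up to an absolute constant in the noise level.

Our searcher has no map, but he sees the lengths of the arcs at his current node. Suppose all degrees are at most $\Delta\geq3$ and $1/\Delta\leq p<1$. Put
\begin{equation}
m=2\sqrt{(\Delta-1)p(1-p)}+(\Delta-2)(1-p),\qquad
F(z)=\begin{cases}\dfrac{1+z}{1-z}, & z<1,\\[6pt] \infty, & z\geq1.\end{cases}
\label{mF}
\end{equation}
Our main result, Theorem \ref{main}, says that the best guaranteed ratio of expected time to distance lies between $F(m/11)$ and $F(m)$. The upper bound comes from a memoryless rule: divide Alpern's probabilities for the star by the arc lengths, and normalize. The lower bound holds for every strategy. In particular, a bounded ratio is possible if $1-p\leq(3-2\sqrt2)/(\Delta-1)$ and impossible if $1-p\geq2/(\Delta-2)$. We do not determine the exact critical value between these two.

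The lower bound is the principal contribution, and it is not what the known results on trees suggest. The pointer model comes from the study of ant trails by Fonio et al (2016). For trees with unit arcs, Boczkowski, Feige, Korman and Rodeh (2021) proved that the critical error rate for linear expected time has order $1/\sqrt{\Delta}$, while for memoryless pointer following it has order $1/\Delta$. So on trees memory is very valuable. We show that this advantage disappears, up to a constant factor, when lengths and cycles are both present. On a tree, a wrong turn is soon contradicted by pointers which face backwards. On a general network, a wrong turn can lead into a loop on which the correct pointers all face forwards. Getting around that loop is another instance of the same problem, so the losses multiply from one scale to the next.

The model is given in Section 2, and Section 3 explains the two ideas by examples. Section 4 solves the memoryless problem. The lower bound starts from a search problem on a star (Section 5), which is amplified by a recursive construction (Section 6). Section 7 combines the bounds, Section 8 compares them with the case of trees, and Section 9 concludes.

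Several of our tools are borrowed. The upper bound uses the device of Kalikow (1981) for random walks in random environments, which is to weight each environment by the expected number of visits to a node. Choosing arcs in inverse proportion to their lengths is familiar from electrical networks and from the Harmonic algorithm of Raghavan and Snir (1994). The pairwise comparison in Section 5 goes back to Smith (1956). Recursive series and parallel constructions are a standard source of lower bounds in online search, as in Fiat et al (1998) and Bubeck, Coester and Rabani (2023). In our setting the adversary does not control the errors, so the networks must mislead the searcher by means of pointers that are correct.

Among related models, Hanusse, Kranakis and Krizanc (2004) consider a bounded number of lying nodes. Banerjee et al (2023) and DePavia, Tani and Vakilian (2024) replace pointers by erroneous estimates of distance, and the latter paper treats unknown weighted graphs. Alpern and Broom (2026) solve a competitive version of the Faulty GPS Problem on stars.

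\section{The Satnav Problem for General Strategies}

A network $Q$ is a finite connected simple undirected graph whose arcs $e$ have lengths $\lambda(e)>0$. It has a start node $I$ and a home node $H\neq I$. The \textit{branch nodes} are the nodes other than $H$ of degree at least two. An arc at a node is \textit{correct} if it begins a shortest path to $H$. Like Alpern, we assume that each node other than $H$ has just one correct arc. (The upper bound does not need this, and the networks in the lower bound satisfy it.) Independently at each branch node, the pointer shows the correct arc with probability $p$, and otherwise shows one of the other arcs, chosen uniformly. Pointers never change.

At a node, the searcher sees the incident arcs in some fixed numbering, their lengths, the pointer, and the arc by which he came. He recognizes $H$ and any node he has visited before. He then chooses an arc and traverses all of it at unit speed. A \textit{strategy} is any randomized rule for making this choice from everything observed so far. It may depend on $\Delta$ and $p$, but not on $Q$. It may also stop, in which case the travel time is infinite. A strategy is \textit{memoryless} if its probabilities depend only on the lengths and the pointer at the current node, and not on the numbering of the arcs.

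Let $T(I,H)$ be the expected travel time, averaged over the pointers and the searcher's own randomization. Define
\[
\rho(\Delta,p)=\inf_{\text{strategies}}\ \sup_{Q,I,H}\ \frac{T(I,H)}{\dist(I,H)},
\]
where $Q$ ranges over networks of maximum degree at most $\Delta$. Let $\rho_0(\Delta,p)$ be the same infimum taken over memoryless strategies. Throughout, $\Delta\geq3$ and $1/\Delta\leq p<1$. The condition $p\geq1/\Delta$ says that at a node of degree $\Delta$ the pointer is no worse than a random guess.

We need the optimal trust for a star with $k$ rays, from Theorem 2 of Alpern (2021). It can be written as
\[
\bar q_k=\frac{\sqrt p}{\sqrt p+\sqrt{(k-1)(1-p)}}.
\]
Each of the other arcs then has probability $u_k=(1-\bar q_k)/(k-1)$. We define $m_k$ by
\begin{equation}
1+m_k=\frac{p}{\bar q_k}+\frac{1-p}{u_k}=\Bigl(\sqrt p+\sqrt{(k-1)(1-p)}\Bigr)^2.
\label{mk}
\end{equation}
Thus $m_k$ is the expected number of wrong rays taken on the star. It increases with $k$, and $m_\Delta$ is the number $m$ in (\ref{mF}).

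\section{Examples}

These two examples explain the methods. The later proofs do not depend on them.

\subsection{A star with two rays}

Suppose two rays leave $I$. One has length $1$ and ends at $H$, and the other is a dead end of length $\ell$. Trust $\bar q_2$ gives expected time $1+2m_2\ell$, which is unbounded in $\ell$ although the distance is $1$. No searcher who is ignorant of the lengths can avoid this. If the rays are numbered at random, he starts along the wrong one with probability at least $\min(p,1-p)$. This is why we let the searcher see lengths.

Now divide the probability of each ray by its length, and normalize. The expected number of trips along the dead end becomes $m_2/\ell$, and the expected time is $1+2m_2$ for every $\ell$.

\subsection{A junction with decoy loops}

Suppose we have a network $N$ whose entrance and exit are at distance $1$, but which takes every searcher time about $R$ to cross. From a new node $x$, run $\Delta-1$ arcs of length slightly more than $1$ to separate copies of $N$. The exit of one copy leads home. The exits of the others lead straight back to $x$.

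Inside a wrong copy, the shortest way back to $x$ is forwards. So the wrong copies look just like the right one until they have been crossed, and trying an arc at $x$ costs about $1+R$. If the searcher tries $w$ wrong arcs on average, he takes time about $(1+w)(1+R)$ to cover a distance of about $2$. Repeating the construction suggests the recursion
\begin{equation}
R\longmapsto\frac{(1+w)(1+R)}{2},
\label{heuristic}
\end{equation}
whose iterates tend to $F(w)$. To prove this we must deal with a searcher who switches between copies, abandons those in which he is unlucky, or enters them from the exit. That is done in Section 6.

\section{Memoryless Search on General Networks}

At a branch node $x$ of degree $k$, give the weight $\omega_x(e)=\bar q_k$ to the arc shown by the pointer, and the weight $\omega_x(e)=u_k$ to each other arc. At a leaf, give the only arc weight $1$. The weights at each node sum to $1$. The \textit{length-weighted trust rule} leaves $x$ by the arc $e$ with probability
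\[
\frac{\omega_x(e)/\lambda(e)}{Z_x},\qquad\text{where } Z_x=\sum_{e'}\frac{\omega_x(e')}{\lambda(e')}.
\]

\begin{theorem}
\label{upper}Suppose $m<1$. On every network of maximum degree at most $\Delta$, the length-weighted trust rule has
\[
T(I,H)\leq F(m)\,\dist(I,H).
\]
This remains true if shortest paths are not unique and the pointers have any joint law in which each pointer, given all the others, is correct with probability at least $p$.
\end{theorem}

\begin{proof}
Since $m_3\leq m<1$, we have $p>8/9$. Hence $\bar q_k\geq u_k$ for all $k\geq2$.

First fix all the pointers. The walk is a finite Markov chain which is absorbed at $H$ in finite expected time. For $x\neq H$, let $g(x)$ be the expected number of departures from $x$, divided by $Z_x$. The expected number of departures from $x$ along $e$ is then $g(x)\omega_x(e)/\lambda(e)$. Multiplying by $\lambda(e)$ and summing shows that the expected travel time is $\sum_x g(x)$.

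Write $h(x)=\dist(x,H)$. A move along $e$ lowers $h$ by $\lambda(e)$ if $e$ is correct, and raises it by at most $\lambda(e)$ otherwise. Let $\omega^*_x$ be the largest weight of a correct arc at $x$. The total decrease of $h$ during the journey is $h(I)$, so
\begin{equation}
h(I)\geq\sum_{x\neq H}g(x)\,(2\omega_x^*-1).
\label{drift}
\end{equation}

Now let the pointers be random. We claim that
\begin{equation}
\E[g(x)\omega_x^*]\geq\frac{\E[g(x)]}{1+m}.
\label{claim}
\end{equation}
This is clear at a leaf. Let $x$ be a branch node of degree $k$, write $q=\bar q_k$ and $u=u_k$, and condition on all pointers except the one at $x$. Let $\phi$ be the probability that the walk visits $x$. Let $f(e)$ be the probability that a walk from the far end of $e$ reaches $H$ before $x$. These numbers do not depend on the pointer at $x$. Once $x$ is reached, the number of departures from it is geometric, which gives
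\[
g(x)=\frac{\phi}{\sum_e\omega_x(e)f(e)/\lambda(e)}.
\]
Moving the pointer at $x$ changes each weight by a factor of at most $q/u$. So it changes $g(x)$ by a factor of at most $q/u$.

Let $g_0$ be the least value of $g(x)$ over the correct positions of this pointer. Let $g^+$ and $g^-$ be the contributions of the correct and the wrong positions to the conditional expectation of $g(x)$. Then $g^+\geq pg_0$ and $g^-\leq(1-p)(q/u)g_0$. Hence $g^-\leq\eta g^+$, where $\eta=(1-p)q/(pu)$. Since $q\geq u$,
\[
qg^++ug^-\geq\frac{q+u\eta}{1+\eta}\,(g^++g^-)=\frac{g^++g^-}{p/q+(1-p)/u}=\frac{g^++g^-}{1+m_k}.
\]
The left side is the conditional expectation of $g(x)\omega_x^*$, and $m_k\leq m$. This proves (\ref{claim}). Taking expectations in (\ref{drift}) now gives
\[
h(I)\geq\Bigl(\frac{2}{1+m}-1\Bigr)T(I,H)=\frac{T(I,H)}{F(m)}.
\]
\end{proof}

The condition $m<1$ reads $p>8/9$ for $\Delta=3$, and $p>(2+\sqrt3)/4\simeq0.933$ for $\Delta=4$. For $\Delta=4$ and $p=0.99$, the expected time is less than $2.15$ times the distance on every network. Alpern's recursion for trees shows that no memoryless strategy has a better guarantee.

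\begin{corollary}
\label{memoryless}$\rho_0(\Delta,p)=F(m)$.
\end{corollary}

\begin{proof}
Only the lower bound remains. Take a tree with unit arcs in which all branch nodes have degree $\Delta$, the node $H$ is a leaf, and all other leaves are at distance $k\geq2$ from $H$. Let $I$ be one of these leaves. On this tree a memoryless strategy is just a trust $q$. If $q$ is $0$ or $1$ the expected time is infinite. Otherwise the expected number of wrong departures from a branch node, before the first correct one, is
\[
\mu=\frac pq+\frac{(\Delta-1)(1-p)}{1-q}-1\geq m,
\]
by the Cauchy--Schwarz inequality. Let $\tau_j$ be the expected time from a node at distance $k-j$ from $H$ to its neighbor nearer $H$. The time to return after a wrong departure does not depend on the pointer at the node itself. So $\tau_0=1$ and $\tau_j=1+\mu(1+\tau_{j-1})$, which gives $\tau_j\to F(\mu)$. Therefore $T(I,H)/k=(\tau_0+\dots+\tau_{k-1})/k$ tends to $F(\mu)\geq F(m)$.
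\end{proof}

\section{Star Networks}

We now turn to searchers with unlimited memory. The first step is to isolate the decision made at a single node of degree $\Delta$. Write
\[
n=\Delta-1,\qquad r=\frac{1-p}{n},
\]
so that $r\leq p$ and $m=2n\sqrt{pr}+n(n-1)r$.

A \textit{star problem} consists of rays $1,\dots,n$ with lengths $\ell_i>0$, and a random correct ray $J$ with $\Pr(J=i)=\pi_i$. We scale the lengths so that $\E[\ell_J]=1$. There is also an arc $0$, the arc of arrival, which is never correct. Given $J$, a signal $\sigma\in\{0,\dots,n\}$ equals $J$ with probability $p$ and takes each other value with probability $r$. After seeing $\sigma$, the searcher puts the rays in some order. The \textit{waste} $w$ of the star problem is the least possible expected total length of the rays placed before $J$. Randomizing the order cannot reduce it.

\begin{lemma}
\label{waste}There is a star problem with waste $w>(\Delta-2)(1-p)/2$. There is also one with waste $w\geq m/11$.
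\end{lemma}

\begin{proof}
For each signal and each pair of rays, one of the two is placed first. Its length is wasted if the other ray is correct. Therefore
\begin{equation}
w\geq\sum_{i<j}\ \sum_{\sigma}\min\bigl\{\pi_i\Pr(\sigma\mid J=i)\,\ell_j,\ \ \pi_j\Pr(\sigma\mid J=j)\,\ell_i\bigr\}.
\label{pairs}
\end{equation}

First take $\ell_i=1$ and $\pi_i=1/n$. Every term in (\ref{pairs}) is at least $r/n$, so the waste $w_1$ of this problem satisfies
\[
w_1\geq\binom n2(n+1)\frac rn=\frac{(n^2-1)r}{2}>\frac{n(n-1)r}{2}=\frac{(\Delta-2)(1-p)}{2}.
\]

Next take $n_1=\lfloor n/2\rfloor$ rays of one length and $n_2=n-n_1$ rays of another, the ratio of the first length to the second being $\xi=\sqrt{rn_2/(pn_1)}$. Set $\pi_i\ell_i=1/(2n_1)$ in the first class and $\pi_j\ell_j=1/(2n_2)$ in the second. Choose the common scale of the lengths so that the probabilities sum to $1$. For $i$ in the first class, $j$ in the second and $\sigma=j$, the term in (\ref{pairs}) is
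\[
\min\Bigl\{\frac{r}{2n_1\xi},\ \frac{p\xi}{2n_2}\Bigr\}=\frac12\sqrt{\frac{pr}{n_1n_2}}.
\]
There are $n_1n_2$ such pairs, and $n_1n_2\geq2n^2/9$ for $n\geq2$. So the waste $w_2$ of this problem satisfies
\[
w_2\geq\tfrac12\sqrt{pr\,n_1n_2}\geq\tfrac{\sqrt2}{6}\,n\sqrt{pr}.
\]
It follows that $m\leq6\sqrt2\,w_2+2w_1\leq11\max(w_1,w_2)$.
\end{proof}

\section{Networks With Decoy Loops}

This section proves the recursion (\ref{heuristic}), up to an arbitrarily small error. Define the searcher's \textit{outlay} to be the total length of the distinct arcs he has traversed. The outlay is at most the time taken. Our bounds are for the outlay, so they would hold even if travel through known territory were free.

A \textit{module} is a random network with finitely many possible values. Each value has maximum degree at most $\Delta$ and two distinguished leaves, an entrance $s$ and an exit $t$, such that
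\begin{enumerate}
\item[(a)] every node has a unique shortest path to $t$;
\item[(b)] the graph obtained by adding an arc $st$ has no $K_4$ minor;
\item[(c)] $\dist(s,t)=1$.
\end{enumerate}
Property (b) implies that the network is planar. After the network has been drawn, its pointers are drawn with $t$ as the home node. A module is \textit{$(R,\delta)$-hard} if every strategy which starts at $s$ has probability at most $\delta$ of reaching $t$ with outlay less than $R$. This includes strategies designed for that module. A single arc of length $1$ is $(1,\delta)$-hard for every $\delta$.

We define hardness by a probability because a bound on the mean would not be enough. If the mean were due to rare long delays, the searcher could escape them by switching to another copy.

For the rest of the section, fix a star problem with waste $w$, and let $S=\sum_i\ell_i$. Fix numbers $\theta$, $\delta$ and a positive integer $K$ with
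\begin{equation}
0<\theta<\frac12,\qquad 0<\delta\leq\frac{\theta}{2nS},\qquad 2\exp(-2K\theta^2/S^2)\leq\delta.
\label{parameters}
\end{equation}
These do not depend on $R$. Let $N$ be an $(R,\delta)$-hard module, $R>0$, and put $\Lambda=(1+R)S$.

\subsection{Construction of a block}

Let $b$ be the least positive integer for which $M=\lfloor(2^b-1)/n\rfloor$ satisfies
\begin{equation}
M\geq\frac{\Lambda(b+1)}{\theta\delta}.
\label{depth}
\end{equation}
We first build a \textit{closed block} $C$, which has no exit. All random choices are independent.

\begin{enumerate}
\item Take a complete binary tree of depth $b$ and join its root to a new node $x$. Give all these arcs length $\theta/(b+1)$, so that every leaf is at distance $\theta$ from $x$. We call this the \textit{return tree}.

\item Call one leaf $s$, and fix $n$ disjoint groups of $M$ other leaves. Choose a leaf $a_i$ uniformly from the $i$th group.

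\item For $i=1,\dots,n$, take an independent copy $N_i$ of $N$, with all lengths multiplied by $\ell_i$. Call its entrance $s_i$ and its exit $t_i$. Join $x$ to $s_i$ by a \textit{long arc} of length $\ell_i+3\theta$. Join $t_i$ to $a_i$ by a \textit{link} of length $\theta$.
\end{enumerate}

Now draw $J$ with law $\pi$. Detach the link of $t_J$ from $a_J$, and attach it instead to a new leaf $t$. The result is the \textit{block} $B$, with entrance $s$ and exit $t$. Its maximum degree is $\Delta$. The arcs at each node are numbered by their roles in the description of $C$, without reference to $J$. The return tree is short but has many leaves. Its purpose is to hide the exits of the copies from a searcher who looks for them from $x$.

\begin{lemma}
\label{geometry}The block $B$ has properties (a) and (b), and $\dist(s,t)=2\ell_J+5\theta$. The correct arcs for the home node $t$ are as follows. In the return tree they lead along the tree towards $x$. At nodes of $N_i$ other than $t_i$, they are the correct arcs of $N_i$ for the home node $t_i$. At $t_i$ the link is correct, and at $x$ the long arc to $s_J$ is correct.
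\end{lemma}

\begin{proof}
The arc $xs_J$ is a bridge which separates $N_J$ and $t$ from the rest. This settles $x$ and the nodes of $N_J$. From any other node, a shortest path to $t$ begins with a shortest path to $x$.

From a node of the return tree, the tree path to $x$ has length at most $\theta$. Every other simple path to $x$ uses a long arc, and so is longer.

Let $v$ be a node of $N_i$, $i\neq J$, and write $d_i$ for distance within $N_i$. The best path to $x$ which leaves $N_i$ by the link has length
\[
d_i(v,t_i)+2\theta\leq d_i(v,s_i)+\ell_i+2\theta.
\]
The best path which leaves by the long arc has length $d_i(v,s_i)+\ell_i+3\theta$, which is greater. This identifies the correct arcs and proves (a). The shortest path from $s$ to $t$ has length $\theta+(\ell_J+3\theta)+\ell_J+\theta$.

For (b), add the arc $st$ and replace each $N_i$ by a single arc $s_it_i$. Deleting $x$ from this graph leaves a forest, so the graph has no $K_4$ minor. Gluing two graphs without a $K_4$ minor along an arc, and then deleting that arc, does not create such a minor. So the copies $N_i$ can be put back.
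\end{proof}

\subsection{Time to cross a block}

\begin{lemma}
\label{block}Run any strategy on $B$ from $s$. Let $X$ be the outlay on reaching $t$, with $X=\infty$ if $t$ is never reached. Then $Y=\min(X,\Lambda)/(1+R)$ lies in $[0,S]$ and satisfies
\[
\E[Y]\geq1+w-\theta.
\]
\end{lemma}

\begin{proof}
Put pointers on the closed block $C$, treating the arcs listed in Lemma \ref{geometry} as correct. After discarding the pointer at $a_J$, these are pointers for $B$ with the right law. The pointer at $x$ is the signal $\sigma$ of the star problem, with $0$ standing for the arc into the return tree. The network $C$ and all its other pointers are independent of $(J,\sigma)$.

Run the strategy on both $B$ and $C$, with the same private randomization. The two runs make the same moves up to and including the first arrival at $a_J$ or $t_J$.

We define two events for each $i$, in terms of the run on $C$.
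\begin{itemize}
\item $E_i$: the searcher arrives at $a_i$, with outlay less than $\Lambda$, before he has visited $t_i$.
\item $G_i$: he arrives at $t_i$ before he has visited $a_i$, and the distinct arcs of $N_i$ he has traversed by then have total length less than $R\ell_i$.
\end{itemize}

To bound $\Pr(E_i)$, delete the $i$th link from $C$, along with the pointers at its ends. This does not change the moves up to the first arrival at $a_i$ or $t_i$. The new network, and hence the run on it, is independent of the choice of $a_i$. Each leaf of the $i$th group can be reached only by its own arc, of length $\theta/(b+1)$. So at most $\Lambda(b+1)/\theta$ of these leaves are visited with outlay less than $\Lambda$. By (\ref{depth}), $\Pr(E_i)\leq\delta$.

To bound $\Pr(G_i)$, note that until he visits $a_i$ or $t_i$, the searcher can enter and leave $N_i$ only at $s_i$. A searcher placed in $N_i$ alone can therefore imitate him. He draws the rest of $C$ and the other pointers, including the one at $s_i$, by private randomization. He simulates the moves outside $N_i$ while standing at $s_i$, and stops if the simulated run reaches $a_i$ or never returns. After rescaling, this is a strategy for $N$. Since $N$ is $(R,\delta)$-hard, $\Pr(G_i)\leq\delta$.

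Now list the indices $i$ in the order in which the run on $C$ first visits the nodes $t_i$. Put those never visited at the end, in numerical order. This list is a function of $\sigma$ and of randomness independent of $(J,\sigma)$. So it is a randomized ordering for the star problem. If $W$ is the sum of the $\ell_i$ up to and including $J$ in the list, then
\[
W\leq S\quad\text{and}\quad\E[W]\geq1+w.
\]

We claim that $Y\geq W$ if none of the events $E_i$, $G_i$ occurs. If $X\geq\Lambda$ then $Y=S$ and this is clear. Suppose $X<\Lambda$. Then the run on $B$ visits $t_J$ with outlay less than $\Lambda$. It does not visit $a_J$ earlier, for otherwise $E_J$ would occur. So the two runs agree up to the first arrival at $t_J$. By then the searcher has visited $t_i$ for every $i$ up to and including $J$ in the list. For each such $i$, since $E_i$ fails, he reached $t_i$ before $a_i$. He therefore traversed the long arc $xs_i$, of length more than $\ell_i$. Since $G_i$ fails, he also had outlay at least $R\ell_i$ inside $N_i$. These sets of arcs are disjoint, so $X\geq(1+R)W$, as claimed.

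It follows that $\E[Y]\geq\E[W]-2n\delta S\geq1+w-\theta$, by (\ref{parameters}).
\end{proof}

\subsection{Time to cross a chain of blocks}

Placing blocks in series converts the bound on the mean back into a bound which holds with probability $1-\delta$.

\begin{lemma}
\label{chain}Let
\[
c=\frac{1+w-2\theta}{2+8\theta},\qquad D=K(2+8\theta).
\]
If $N$ is an $(R,\delta)$-hard module, there is a $(c(1+R),\delta)$-hard module $N'$. If the arcs of $N$ always have length at least $\varepsilon$, those of $N'$ always have length at least
\begin{equation}
\frac1D\min\Bigl\{\varepsilon\min_i\ell_i,\ \frac{\theta}{b+1}\Bigr\}.
\label{shortest}
\end{equation}
\end{lemma}

\begin{proof}
Take $K$ independent blocks, and identify the exit of each with the entrance of the next. With the last exit as home, the correct arcs inside each block are those of Lemma \ref{geometry}. Run a strategy on this chain from the first entrance, and condition on its private randomization. Let $X_j$ be the outlay inside block $j$ at the first arrival at its exit, or $\infty$ if there is no such arrival. Put $Y_j=\min(X_j,\Lambda)/(1+R)$.

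The variable $Y_j$ is determined by the first $j$ blocks and their pointers. Condition on the first $j-1$ blocks, their pointers, and the pointer at the entrance of block $j$. The moves in block $j$ up to the first arrival at its exit are then those of a strategy for a single block, since excursions into earlier blocks can be simulated. By Lemma \ref{block}, the conditional mean of $Y_j$ is at least $1+w-\theta$. As $0\leq Y_j\leq S$, the Azuma--Hoeffding inequality gives
\[
\Pr\Bigl(\sum_{j=1}^KY_j<K(1+w-2\theta)\Bigr)\leq\exp(-2K\theta^2/S^2)\leq\frac\delta2.
\]
So the probability of crossing the chain with outlay less than
\[
(1+R)K(1+w-2\theta)=c(1+R)D
\]
is at most $\delta/2$.

The distance across the chain is a sum of $K$ independent copies of $2\ell_J+5\theta$, where $0<\ell_J\leq S$ and $\E[\ell_J]=1$. By Hoeffding's inequality, it exceeds $K(2+7\theta)$ with probability at most $\exp(-2K\theta^2/S^2)\leq\delta/2$. In that exceptional case, replace the whole chain by a single arc of length $D$. Otherwise append one arc at the last exit, of length at least $K\theta$, to make the distance exactly $D$. This arc is not seen until the chain has been crossed. Finally divide all lengths by $D$, and call the result $N'$.

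Properties (a) and (c) are immediate. Property (b) follows by gluing the blocks into the arcs of a cycle, as in Lemma \ref{geometry}. Adding the two error probabilities shows that $N'$ is $(c(1+R),\delta)$-hard. Before the division by $D$, every arc outside the copies of $N$ has length at least $\theta/(b+1)$, which gives (\ref{shortest}).
\end{proof}

The number $\delta$ is the same before and after Lemma \ref{chain}. Starting from a single arc, we therefore obtain for every $k$ an $(R_k,\delta)$-hard module $N^{(k)}$, where
\begin{equation}
R_0=1,\qquad R_{k+1}=c(1+R_k).
\label{recursion}
\end{equation}

\section{The Value of Memory}

We can now compare arbitrary strategies with memoryless ones.

\begin{theorem}[Main Theorem]
\label{main}Let $\Delta\geq3$ and $1/\Delta\leq p<1$, and define $m$ and $F$ by (\ref{mF}). For the searcher of Section 2, who has no map but sees the lengths of the incident arcs,
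\[
F(m/11)\leq\rho(\Delta,p)\leq\rho_0(\Delta,p)=F(m).
\]
More generally, $\rho(\Delta,p)\geq F(w)$ whenever $w$ is the waste of a star problem. The lower bounds hold even if only planar networks are allowed.
\end{theorem}

\begin{proof}
By Corollary \ref{memoryless} and Lemma \ref{waste}, it is enough to prove the bound $F(w)$. Fix a strategy, and choose $\theta,\delta,K$ as in (\ref{parameters}). The expected time taken on $N^{(k)}$ is at least $(1-\delta)R_k$. So some value of $N^{(k)}$ is a planar network with $\dist(s,t)=1$ and $T(s,t)\geq(1-\delta)R_k$.

By (\ref{recursion}), $R_k$ tends to $c/(1-c)$ if $c<1$, and to infinity if $c\geq1$. Now let $\theta\to0$. Then $\delta\to0$ and $c\to(1+w)/2$, so $(1-\delta)\lim_kR_k$ tends to $F(w)$.
\end{proof}

In terms of the error rate $1-p$, this has the following consequences.

\begin{corollary}
\label{rates}Let $\Delta\geq3$ and $1/\Delta\leq p<1$.
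\begin{enumerate}
\item If $1-p\leq(3-2\sqrt2)/(\Delta-1)$, then $\rho$ and $\rho_0$ are finite.
\item If $1-p\geq2/(\Delta-2)$, then $\rho$ and $\rho_0$ are infinite.
\item If $y=(\Delta-1)(1-p)\leq1/10$, then
\[
1+\tfrac13\sqrt y\leq\rho\leq\rho_0\leq1+18\sqrt y.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
With $y=(\Delta-1)(1-p)$ we have $2\sqrt{py}\leq m<2\sqrt y+y$. The right side equals $1$ at $y=3-2\sqrt2$, which gives part 1. In part 2, the first star problem of Lemma \ref{waste} has $w>1$. In part 3 we have $p\geq0.95$, so $1.9\sqrt y\leq m\leq2.32\sqrt y<0.74$. Now use $F(m/11)\geq1+2m/11$ and $F(m)=1+2m/(1-m)$.
\end{proof}

The failure in part 2 is not caused by rare journeys of great length, nor by exponentially large ratios between arc lengths. Typical journeys are too slow by a power of the distance, measured in units no longer than the shortest arc.

\begin{theorem}
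\label{power}Let $1/\Delta\leq p<1$ and $(\Delta-2)(1-p)\geq2$, and let $\delta>0$. There are $\alpha>0$ and $L_0$, depending only on $\Delta,p,\delta$, with the following property. For every strategy and every $L\geq L_0$ there is a planar network of maximum degree at most $\Delta$, with all arcs of length at least $1$ and $\dist(I,H)=L$, on which the travel time is at least $L^{1+\alpha}$ with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
Take the first star problem of Lemma \ref{waste}, which has $w>1$. Fix $\theta$ so small that $c>1$. Decrease $\delta$ if necessary and fix $K$, so that (\ref{parameters}) holds. By (\ref{recursion}),
\[
c^k\leq R_k\leq(2c)^k.
\]
By (\ref{depth}), the depth $b$ used to build $N^{(k+1)}$ is then $O(k+1)$. Induction on (\ref{shortest}) gives a constant $A>1$ such that all arcs of $N^{(k)}$ have length at least $A^{-k}$.

Given $L$, take $k=\lfloor\log_AL\rfloor$ and multiply all lengths in $N^{(k)}$ by $L$. The arcs now have length at least $1$, and the distance from entrance to exit is $L$. Any strategy has probability at most $\delta$ of arriving in time less than $c^kL$. By averaging, the same is true on some fixed value of this random network. Finally, $c^kL\geq L^{1+\log_Ac}/c$. This is at least $L^{1+\alpha}$ for $\alpha=\frac12\log_Ac$ and all large $L$.
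\end{proof}

\section{Trees}

The cycles in our construction cannot be dispensed with. For unit trees this is shown by the $1/\sqrt\Delta$ threshold of Boczkowski et al (2021). To make the comparison within a single model, we check that error rates of that order remain tolerable on trees with arbitrary lengths and no map. The proof combines their idea of favoring nodes near the start with Alpern's recursion.

\begin{proposition}
\label{trees}Suppose $\gamma=m/\sqrt{\Delta-1}<1$. There is a strategy which, on every tree of maximum degree at most $\Delta$, has
\[
T(I,H)\leq\frac{2}{1-\gamma}\Bigl(1+\frac{m}{1-\gamma}\Bigr)\dist(I,H).
\]
\end{proposition}

\begin{proof}
Modify the length-weighted trust rule as follows. At a branch node $x\neq I$ of degree $k$, multiply by $\sqrt{k-1}$ the weight of the arc by which $x$ was first reached. On a tree this is the arc towards $I$. Call the new weights $\omega'_x$.

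Fix the pointers. Let $V(e)$ be $\lambda(e)$ times the expected number of traversals of $e$ towards $H$. The expected time is at most $2\sum_eV(e)$. Let $P$ be the path from $I$ to $H$. The traversals of $e$ towards $H$ outnumber those away from $H$ by one if $e\in P$, and equal them otherwise. If $x$ is the end of $e$ nearer $H$, and $e^*$ is the correct arc at $x$, this gives
\[
V(e)=\lambda(e)\mathbf 1_{\{e\in P\}}+V(e^*)\,\frac{\omega'_x(e)}{\omega'_x(e^*)},
\]
where the second term is absent if $x=H$. By induction from $H$, the value $V(e^*)$ does not depend on the pointer at $x$. By (\ref{mk}) and symmetry, $\E[\omega_x(e)/\omega_x(e^*)]=m_k/(k-1)$. Also
\[
\frac{m_k}{\sqrt{k-1}}=2\sqrt{p(1-p)}+\frac{(k-2)(1-p)}{\sqrt{k-1}}\leq\gamma.
\]
So the ratio $\omega'_x(e)/\omega'_x(e^*)$ has mean at most $\gamma$ if $e\in P$. Summed over the wrong arcs $e\notin P$ at $x$, it has mean at most $m$ if $x$ is on $P$, and at most $\gamma$ if $x$ is not.

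Let $V_1$ and $V_2$ be the sums of $\E[V(e)]$ over the arcs on and off $P$. Both are finite, and we have shown that $V_1\leq\dist(I,H)+\gamma V_1$ and $V_2\leq mV_1+\gamma V_2$. The result follows.
\end{proof}

For example, take $\Delta=50$ and $p=0.95$. Then $\gamma\simeq0.78$, so one strategy has a bounded ratio on all trees. But $(\Delta-2)(1-p)=2.4$, so by Theorem \ref{power} no strategy has a bounded ratio on all planar networks.

\section{Conclusion}

A trust probability may look like a crude model of a driver, and on trees it tolerates far less noise than a strategy with memory. On networks with cycles and arbitrary lengths, its worst case performance is much closer to the best possible. Once it is divided by arc length, the optimal trust for a star tolerates the largest possible error rate up to a constant factor. For small error rates, its excess travel time is also the least possible up to a constant factor.

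Two questions remain open. The first is the exact value of $\rho(\Delta,p)$. In particular, for large $\Delta$ we have placed the critical value of $\Delta(1-p)$ only between $3-2\sqrt2$ and $2$, and within this range memory might still make the difference between a finite and an infinite ratio. The second concerns a searcher who has a map but does not know which node is $H$. Theorem \ref{upper} applies to him, but the construction of Section 6 does not, because he can see the decoy loops on the map.

\end{document}
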